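# Exact Confidence Intervals from Four Randomization Tests in Balanced Bernoulli and Matched-Pairs Experiments with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact confidence set for the average treatment effect on a binary outcome that is obtained by inverting randomization tests. Under the balanced Bernoulli and matched-pairs designs, Zhang (2026) computes this set with $8\log_2 n$ tests and $O(n\log^2 n)$ arithmetic operations. We compute the same set with at most **three** tests under the first design and **four** under the second, for every sample size, confidence level and data set. Given the observed counts, all other work is polylogarithmic in $n$, and the total is $O(\sqrt n\log n)$ arithmetic operations. The earlier $\Omega(\log n)$ lower bound therefore does not extend beyond black-box search. For a Bernoulli design with any fixed rational assignment probability and any fixed confidence level, we reduce the number of tests from $O(n^2)$ to a constant depending on these two parameters.

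## 1 Introduction

In a randomized experiment with binary outcomes, the assignment mechanism alone yields a confidence set for the average treatment effect. One tests each way of filling in the missing outcomes and keeps the effects that survive. The resulting set has guaranteed coverage at every sample size.

The difficulty is the number of tests. A series of papers has reduced it from $O(n^4)$ to, for two important designs, $O(\log n)$. We show that for these designs it need not grow with $n$ at all.

### 1.1 Problem Setup and Background

There are $n$ units with fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$. Unit $i$ receives a random assignment $Z_i\in\{0,1\}$ and reveals $Y_i(Z_i)$. The target is the average treatment effect (ATE)
$$\tau(\boldsymbol Y)=\frac1n\sum_{i=1}^n\bigl(Y_i(1)-Y_i(0)\bigr).$$

#### 1.1.1 Assignment Mechanism

In a *Bernoulli design*, the $Z_i$ are independent with mean $p\in(0,1)$. We put $q=1-p$ and call the design *balanced* if $p=1/2$. In the *matched-pairs design*, the units form $n/2$ pairs, and an independent fair coin selects the treated member of each pair. Here too $p=1/2$.

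### 1.2 Exact Confidence Sets by Inverting Randomization Tests

The test statistic is the Horvitz–Thompson estimator
$$T(\boldsymbol Y,\boldsymbol Z)=\frac1n\sum_{i=1}^n\left(\frac{Z_iY_i(1)}p-\frac{(1-Z_i)Y_i(0)}q\right),$$
with observed value $T^{\rm obs}$. A *completion* is a table $\boldsymbol Y$ that agrees with the observed outcomes. Its $p$-value is
$$P(\boldsymbol Y)=\Pr_{\boldsymbol Z}\bigl(|T(\boldsymbol Y,\boldsymbol Z)-\tau(\boldsymbol Y)|\ge|T^{\rm obs}-\tau(\boldsymbol Y)|\bigr).$$
A completion is *accepted* if $P(\boldsymbol Y)\ge\alpha$. A *randomization test* evaluates one $p$-value exactly and compares it with $\alpha$.

The ATEs of all completions form a set $\mathcal T$ of $n+1$ consecutive multiples of $1/n$. The confidence set is
$$\mathcal I_\alpha=\{\tau(\boldsymbol Y):\boldsymbol Y\text{ is an accepted completion}\}\subseteq\mathcal T.$$
It has coverage at least $1-\alpha$, because the true table is rejected with probability at most $\alpha$.

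#### 1.2.1 Computational Challenge and Previous Works

Rigdon and Hudgens (2015) introduced this construction for complete randomization, using $O(n^4)$ tests. For equal group sizes, Li and Ding (2016) reduced the number to $O(n^2)$, and Aronow, Chang and Lopatto (2023) to $O(n\log n)$.

The closest work is Zhang (2026). For the balanced Bernoulli and matched-pairs designs, it shows that two completions suffice for each candidate ATE. Binary search then gives $8\log_2n$ tests and time $O(n\log^2n)$. That paper also states an $\Omega(\log n)$ lower bound and, for general Bernoulli designs, upper bounds of $O(n^2)$ tests and $O(n^3\log n)$ time.

Wilson (2026) finds a closed-form worst case for attributable effects in matched pairs. This gives a different, Bonferroni-based interval from $O(\log n)$ binomial tails. Freidling (2026) constructs other finite-sample intervals from concentration inequalities. We know of no earlier improvement on Zhang's bounds for computing $\mathcal I_\alpha$.

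### 1.3 Our Results

The input is the table of observed counts: units by outcome and arm, or pairs by observed difference. Intervals are returned by their endpoints. A comparison of a computed number with $\alpha$ counts as one step. All algorithms are deterministic.

**Theorem 1.1.** *For every $n$, every $\alpha\in(0,1)$ and all observed data, $\mathcal I_\alpha$ can be constructed with at most three randomization tests under the balanced Bernoulli design, and at most four under the matched-pairs design. All remaining work takes $(\log 2n)^{O(1)}$ bit operations.*

The main new ingredient is a separation property. The relevant completions lie on at most four chains, and two $p$-values on one chain are either equal or differ by a factor of at least $1+1/(6n)$. Inexpensive certified bounds therefore settle every comparison with $\alpha$, apart from at most one value per chain.

Theorem 1.2 of Zhang (2026) asserts that $\Omega(\log n)$ tests are necessary. Its proof counts sequences of accept/reject answers, and so assumes that the algorithm learns about the endpoints only through those answers. Theorem 1.1 shows that the bound fails once a polylogarithmic amount of other computation on the input is allowed.

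The saving persists when all work is counted. For arithmetic operations we use the same model as Zhang, with exact unit-cost arithmetic and the complex FFT.

**Theorem 1.2.** *Under either design of Theorem 1.1:*

1. *For every $\alpha$, the set $\mathcal I_\alpha$ can be constructed in $O(\sqrt n\log n)$ arithmetic operations. It can also be constructed in $n(\log 2n)^{O(1)}$ bit operations.*
2. *For every $\delta\in(0,1)$, there is an algorithm that always returns $\mathcal I_\alpha$ and has the following property. For each data set, and all $\alpha$ outside a set of Lebesgue measure at most $\delta$, it uses no test and $(\log(2n/\delta))^{O(1)}$ bit operations.*

Finally, a bounded number of tests does not require balance.

**Theorem 1.3.** *Fix a rational $p\in(0,1)$ and a level $\alpha\in(0,1)$. There is a constant $C(p,\alpha)$ such that, under the Bernoulli design with probability $p$, for every $n$ and all observed data, $\mathcal I_\alpha$ can be constructed with at most $C(p,\alpha)$ tests. The completions to be tested are listed in advance in $O_{p,\alpha}(\log n)$ arithmetic operations. The total cost is $O_{p,\alpha}(\sqrt n\log n)$ arithmetic operations.*

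In Theorem 1.3 the normal quantile $\Phi^{-1}(1-\alpha/2)$ is a stored constant. Unlike Theorem 1.1 and Zhang's $O(n^2)$ bound, this theorem is not uniform in $\alpha$. It also does not cover irrational $p$. Our claims concern complexity, and we report no timings.

**Roadmap.** Section 2 constructs the chains. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Deferred proofs appear in Appendix A.

## 2 Reduction to Four Chains

In Sections 2 and 3 the design is balanced Bernoulli or matched pairs. The reduction to two completions per ATE by unimodality is due to Zhang (2026). We prove a version in which the completions for consecutive ATEs are nested. The separation argument needs this property, and the explicit form also removes the integer programs that Zhang uses for matched pairs.

### 2.1 A Common Representation of Both Designs

A *block* is a unit in the Bernoulli design and a pair in the matched-pairs design. Its *contribution* is the sum of its treated outcomes minus the sum of its control outcomes. Let $w_i$ be the observed contribution of block $i$, let $w_i'$ be its contribution under the opposite assignment, and put $d_i=w_i-w_i'$.

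Since $nT^{\rm obs}=2\sum_i w_i$ and $n\tau=\sum_i(w_i+w_i')$, we have
$$k:=\sum_i d_i=n(T^{\rm obs}-\tau).$$
As the completion varies, each $d_i$ ranges freely over an integer interval $[\ell_i,u_i]$.

- **Bernoulli.** The interval is $[1,2]$ or $[0,1]$ for a treated unit with outcome $1$ or $0$, respectively. It is $[-1,0]$ or $[-2,-1]$ for a control unit with outcome $0$ or $1$, respectively.
- **Matched pairs.** The interval is $[w_i-1,w_i+1]$, where $w_i\in\{1,0,-1\}$.

Order the blocks so that both $\ell_i$ and $u_i$ are nonincreasing. We call such a product $\mathcal B=\prod_i[\ell_i,u_i]$ of integer subintervals of $[-2,2]$ an *ordered box*.

Let $B_i$ indicate that a fresh assignment reverses block $i$. The $B_i$ are independent fair bits, and $n(T-\tau)=\sum_i(1-2B_i)d_i$. If $k=0$, the $p$-value is $1$. If $k\ge1$, symmetry gives
$$P=2f(d),\qquad f(d):=\Pr\Bigl(\sum_iB_id_i\le0\Bigr).\tag{1}$$
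Negative $k$ is handled by passing to $-\mathcal B$, which is an ordered box after reversing the coordinates.

**Lemma 2.1.** *Let $R=\sum_{i\in S}B_id_i$ for a set $S$ of blocks. Let $c=\mathbb ER$, and let $x,y$ be integers.*

*(a) If $|x-c|\le|y-c|$, then $\Pr(R=x)\ge\Pr(R=y)$, unless $x$ is odd and every $d_i$ with $i\in S$ is even.*

*(b) If some $d_i$ with $i\in S$ is odd and $\Pr(R=x)>0$, then $\Pr(R=x+1)\le2n\Pr(R=x)$.*

*Proof.* Suppose that $a$ of these entries equal $\pm2$ and $b$ equal $\pm1$. Up to translation and normalization, the masses of $R$ are the coefficients $G_j$ of $G(z)=(1+z^2)^a(1+z)^b$.

If $b=0$, then $R$ is even, and (a) is the unimodality of binomial coefficients. If $b=1$, the coefficient sequence lists each binomial coefficient twice, so it is symmetric and unimodal. Multiplication by $1+z$ preserves these two properties together. This proves (a).

For $b\ge1$, we have $G'\le(2a+b)G$ coefficientwise, because $z(1+z)\le(1+z^2)(1+z)$ coefficientwise. Thus $(j+1)G_{j+1}\le2nG_j$ for $j\ge0$, which gives (b). ∎

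### 2.2 Greedy Completions

Start at $(\ell_1,\ell_2,\dots)$. Raise the first coordinate one step at a time until it reaches $u_1$, then raise the second, and so on. For each attainable sum $k$, this visits one vector $d^{(k)}$, which we call *greedy*.

Call a vector *even* if all its entries are even. The even vectors of $\mathcal B$ are the doubles of the vectors in the ordered box
$$\bar{\mathcal B}=\prod_i\bigl[\lceil\ell_i/2\rceil,\lfloor u_i/2\rfloor\bigr].$$
Write $\bar d^{(j)}$ for the greedy vectors of $\bar{\mathcal B}$.

**Proposition 2.2.** *Let $k\ge1$ be attainable. Among vectors of $\mathcal B$ with sum $k$, the maximum of $f$ is attained at $d^{(k)}$ or, if that vector exists, at $2\bar d^{(k/2)}$.*

*Proof.* Let $d$ have sum $k$. Exchanging entries $d_i<d_j$ with $i<j$ keeps $d$ in the ordered box and preserves $f$. So we may sort $d$ into nonincreasing order.

Suppose that the sorted vector is neither greedy nor even. Then there are $i<j$ with $d_i<u_i$ and $d_j>\ell_j$. Form $d'$ by raising $d_i$ and lowering $d_j$ by one. With $R=\sum_{l\ne i,j}B_ld_l$, conditioning on $B_i,B_j$ gives
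$$f(d')-f(d)=\tfrac14\bigl[\Pr(R=x)-\Pr(R=y)\bigr],\qquad x=1-d_j,\quad y=-d_i.$$
Here $x>y$ and $(x+y)/2\le(k-d_i-d_j)/2=\mathbb ER$. Hence $x$ is at least as close to $\mathbb ER$ as $y$ is.

Lemma 2.1(a) gives $f(d')\ge f(d)$, except possibly when $d_j$ and all entries in $R$ are even. In that case $d_i$ is odd, so $\Pr(R=y)=0$ and the inequality still holds.

Each such move increases $\sum_l d_l^2$. Repeated sorting and moving therefore reaches a greedy or an even vector without decreasing $f$.

For even vectors, use $f(2\bar d)=f(\bar d)$ and apply the same argument in $\bar{\mathcal B}$. Its entries lie in $\{-1,0,1\}$, so no vector with positive sum is even. The process there ends at the greedy vector. ∎

We call $(d^{(k)})_{k\ge1}$ and $(2\bar d^{(j)})_{j\ge1}$ the *chains* of $\mathcal B$. Together with those of $-\mathcal B$, there are at most four nonempty chains.

Under the Bernoulli design, $\mathcal B$ has exactly one even vector, which represents the sharp null $Y_i(1)=Y_i(0)$ for all $i$. Its sum cannot be both positive and negative, so there are at most **three** nonempty chains.

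## 3 Constructing the Confidence Set with One Test per Chain

### 3.1 Separation of the $p$-Values

**Lemma 3.1.** *Along a chain, the $p$-values are nonincreasing. Any two of them are equal or differ by a factor of at least $1+1/(6n)$.*

*Proof.* It suffices to consider consecutive members. For an even chain, first divide both by two. We then have a vector $d$ with sum $k\ge2$, and its predecessor $d'$ is obtained by lowering one entry $d_i\in\{-1,0,1,2\}$ by one.

Put $R=\sum_{l\ne i}B_ld_l$, $x=1-d_i$ and $\pi=\Pr(R=x)$. Then
$$f(d')-f(d)=\frac\pi2,\qquad f(d)=\tfrac12\Pr(R\le0)+\tfrac12\Pr(R\le x-1).$$
If $\pi=0$, the two values are equal.

Suppose that $\pi>0$. We have
$$\mathbb ER-x=\frac{k+d_i}2-1\ge-\frac12.$$
Thus every integer $y\le x$ is at least as far from $\mathbb ER$ as $x$ is. The exception in Lemma 2.1(a) cannot occur, since $\pi>0$. As $R$ takes at most $2n$ values,
$$\Pr(R\le x)\le2n\pi.$$

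If $x\ge0$, this gives $f(d)\le2n\pi$. Otherwise $x=-1$, and $\pi>0$ forces an odd entry in $R$. Lemma 2.1(b) then gives
$$f(d)\le\Pr(R\le-1)+\tfrac12\Pr(R=0)\le3n\pi.$$
In both cases, $f(d')-f(d)\ge f(d)/(6n)$. ∎

### 3.2 Bounding and Evaluating a $p$-Value

Let a chain member $d$ have $a$ entries equal to $\pm2$ and $b$ entries equal to $\pm1$. Put $\nu=\sum_i\max(-d_i,0)$. Replacing $B_i$ by $1-B_i$ at the negative entries turns (1) into
$$P=2\Pr(2X_1+X_2\le\nu),\qquad 0\le\nu\le a+\frac{b-1}2,\tag{2}$$
where $X_1\sim\mathrm{Bin}(a,\frac12)$ and $X_2\sim\mathrm{Bin}(b,\frac12)$ are independent. Our boxes have at most four distinct intervals. Hence $(a,b,\nu)$ is obtained from the observed counts in $O(1)$ operations.

**Lemma 3.2.** *Given $(a,b,\nu)$ as in (2) and $\epsilon\in(0,1)$, one can compute floating-point numbers satisfying*
$$P^-\le P\le P^+\le(1+\epsilon)P^-$$
*in $(\log(2n/\epsilon))^{O(1)}$ bit operations.*

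The proof combines two known ideas. Exponential tilting gives Fourier inversion a small relative error (Keich, 2005; Peres, Lee and Keich, 2021). Sums of independent bounded integer variables have few significant Fourier coefficients (Diakonikolas, Kane and Stewart, 2016).

**Lemma 3.3.** *Fix a rational $p\in(0,1)$ and positive integers $w_1,w_2,w_3$. For independent $X_l\sim\mathrm{Bin}(v_l,p)$ with $v_l\le n$, any value of the distribution function of $\sum_lw_lX_l$ can be computed exactly in $O(\sqrt n\log n)$ arithmetic operations. It can also be computed exactly in $n(\log2n)^{O(1)}$ bit operations.*

This is an application of the algorithms for linear recurrences of Chudnovsky and Chudnovsky (1988) and Bostan, Gaudry and Schost (2007).

### 3.3 The Algorithm

Using exact arithmetic only when certified bounds are inconclusive is a familiar device in computational geometry (Fortune and Van Wyk, 1996). Here Lemma 3.1 limits how often exact arithmetic is needed, even in the worst case.

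> **Algorithm 1: Confidence set for balanced Bernoulli and matched pairs**
>
> **Input:** the observed counts, $\alpha$, and a tolerance $0<\epsilon\le1/(20n)$.
>
> 1. On each nonempty chain, find the last accepted member, if any, by binary search. At each probe, compute $P^\pm$ by Lemma 3.2.
>    - If $\alpha\le P^-$, accept. If $\alpha>P^+$, reject.
>    - Otherwise call the probe *ambiguous*. Run a randomization test at the first ambiguous probe of the chain. Reuse its decision at all later ambiguous probes of that chain.
> 2. Let $k_+$ be the largest sum of an accepted member of a chain of $\mathcal B$, or $0$ if there is none. Define $k_-$ in the same way for $-\mathcal B$.
> 3. Return $\mathcal T\cap[T^{\rm obs}-k_+/n,\ T^{\rm obs}+k_-/n]$.

*Proof of Theorem 1.1.* At an ambiguous probe,
$$P/(1+\epsilon)\le\alpha\le(1+\epsilon)P.\tag{3}$$
Two ambiguous $p$-values on one chain therefore differ by a factor of at most $(1+\epsilon)^2<1+1/(6n)$. By Lemma 3.1 they are equal. So every decision is correct, and monotonicity along the chain justifies the binary search.

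By Proposition 2.2, $k_+$ is the largest positive sum of an accepted vector, if one exists. Every smaller attainable positive sum also has an accepted vector, because lowering a coordinate cannot decrease $f$. The same holds for $-\mathcal B$, and the sum $0$ is accepted whenever it is attainable. Thus the output is $\mathcal I_\alpha$.

Each chain uses at most one test, which gives the bounds three and four. With $\epsilon=1/(20n)$, the other work is dominated by $O(\log n)$ applications of Lemma 3.2. ∎

*Proof of Theorem 1.2.* For part 1, perform the tests using (2) and Lemma 3.3.

For part 2, take $\epsilon=\delta/(20n)$. The chains have at most $2(n+1)\le4n$ members in total. For each member, (3) confines $\alpha$ to an interval of length at most $2\epsilon$. These intervals have total length at most $8n\epsilon<\delta$, and outside them no test is run. ∎

**Example.** Consider a balanced Bernoulli experiment with six successes among ten treated units and four among ten controls. Then $nT^{\rm obs}=4$. The greedy vectors with sums $11$ and $12$ have $(a,b,\nu)=(7,7,5)$ and $(6,8,4)$, with $p$-values $23/256$ and $25/512$. The only even vector has sum $4$. At $\alpha=0.05$, the lower endpoint is therefore $-7/20$, which agrees with the value Zhang (2026) reports for these data.

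## 4 Exact Confidence Set Construction for General Bernoulli Designs

We now prove Theorem 1.3. A normal approximation settles all but boundedly many candidate ATEs. For each remaining candidate, we show that it suffices to test completions near the corners of the feasible polygon. Constants in this section may depend on $p$ and $\alpha$, and some letters are reused.

### 4.1 Setup and Notation

Write $p=r/s$ in lowest terms and put $r'=s-r$. The integers $r,r',s$ are pairwise coprime. Let $N_{yz}$ count the units with observed outcome $y$ in arm $z$, and let $n_z$ be the size of arm $z$. A completion is summarized by its *table* $v$, where $v_{yy'}$ counts the units with $(Y_i(1),Y_i(0))=(y,y')$.

Fix $h=n\tau=v_{10}-v_{01}$. The integer-valued statistic
$$X=\frac{rr'}s\,nT=\sum_i\bigl[r'Z_iY_i(1)-r(1-Z_i)Y_i(0)\bigr]$$
has mean $\mu=rr'h/s$. It satisfies $X-\mu=\sum_i(Z_i-p)w_i$, with *weights* $w_i=r'Y_i(1)+rY_i(0)$. Its variance and generating function are
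$$\sigma^2=pq\,(s^2v_{11}+r'^2v_{10}+r^2v_{01}),$$
$$g_v(\omega)=(p\omega^{r'}+q\omega^{-r})^{v_{11}}(q+p\omega^{r'})^{v_{10}}(p+q\omega^{-r})^{v_{01}}.\tag{4}$$
The $p$-value is $P(v)=\Pr(|X-\mu|\ge\Delta_h)$, where $\Delta_h=(rr'/s)|nT^{\rm obs}-h|$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $z_\alpha=\Phi^{-1}(1-\alpha/2)>0$.

### 4.2 Reduction to Boundedly Many Candidate ATEs

There is a constant $C_0$ such that every table satisfies
$$\Delta_h\le z_\alpha\sigma-C_0\ \Rightarrow\ P(v)\ge\alpha,\qquad \Delta_h\ge z_\alpha\sigma+C_0\ \Rightarrow\ P(v)<\alpha.\tag{5}$$
Indeed, the Berry–Esseen theorem gives $|P(v)-2\Phi(-\Delta_h/\sigma)|\le C/\sigma$. Since $\varphi(z_\alpha)>0$, this proves (5) for $\sigma$ above some constant. For smaller $\sigma$, enlarge $C_0$. The first implication then becomes vacuous, and the second follows from Chebyshev's inequality.

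**Lemma 4.1.** *In $O(\log n)$ arithmetic operations and without any test, one can determine membership in $\mathcal I_\alpha$ for all but $O(1)$ elements of $\mathcal T$.*

*Proof.* Let $\bar\sigma_h^2$ be the largest variance of a completion with $n\tau=h$. It can be computed in $O(1)$ operations, as follows.

Imputing one in place of zero raises $\sigma^2/(pq)$ by $s^2-r'^2$ for a treated success and by $r^2$ for a treated failure. For controls, the increments are $s^2-r^2$ and $r'^2$. In each arm the increment for a success is the larger one. The value $h$ fixes only the difference between the numbers of imputed ones in the two arms. So we take both numbers as large as possible and fill the successes first.

Changing one imputed outcome shows that $|\bar\sigma_{h+1}^2-\bar\sigma_h^2|\le s^2$. Hence $|\bar\sigma_{h'}-\bar\sigma_h|\le s\sqrt{|h'-h|}$.

Index the candidates $h_1,h_2,\dots$ on one side of $nT^{\rm obs}$ by increasing distance, and put $F_l=\Delta_{h_l}-z_\alpha\bar\sigma_{h_l}$. Since $rr'/s\ge1/2$, there is a constant $D$ with
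$$F_{l+t}-F_l\ge t/2-z_\alpha s\sqrt t\ge C_0\qquad\text{for all }t\ge D.$$
Bisection finds an index $i$ with $F_i\le0<F_{i+1}$, where a condition is omitted if its index falls just outside the list. This step does not require $F$ to be monotone.

By (5), all candidates with $l\le i-D$ belong to $\mathcal I_\alpha$, and none with $l\ge i+1+D$ does. Repeat on the other side. ∎

### 4.3 Reduction to Corners

Assume that $p\ne1/2$. Fix $h$, write $\Delta=\Delta_h$, and use the coordinates $(a,j)=(v_{11},v_{01})$.

Given a table, the number $x$ of treated units of type $(1,1)$ determines all eight counts by type and arm. These counts are nonnegative exactly when
$$\max\{0,\ a-N_{10},\ a+j-N_{01}-N_{10},\ N_{11}-j-h\}\le x\le\min\{N_{11},\ a,\ a+j-N_{10},\ N_{11}+N_{00}-j-h\}.$$
Eliminating $x$ gives the known feasibility conditions (Li and Ding, 2016; Zhang, 2026):
$$\begin{aligned}
0&\le a\le N_{11}+N_{10},\\
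\max(0,-h)&\le j\le\min(N_{01}+N_{10},\ N_{11}+N_{00}-h),\\
\max(N_{10},\ N_{11}-h)&\le a+j\le\min(N_{10}+n_1,\ N_{11}+n_0-h),\\
N_{11}+N_{10}-h&\le a+2j\le n-h.
\end{aligned}\tag{6}$$

For an integer $K\ge2$, call one of these four linear forms *tight* at $v$ if it is at distance less than $K$ from one of its bounds. A *$K$-corner* is a feasible table with at least two tight forms. Any two of the forms determine $(a,j)$. So there are at most $24K^2$ corners, and they can be listed directly.

A shift $e=(e_1,e_2)$ of $(a,j)$ changes the variance by
$$V(e)=pq\bigl(s^2e_1+(r^2+r'^2)e_2\bigr).$$
The directions
$$(0,1),\qquad(1,0),\qquad(1,-1),\qquad(2,-1)\tag{7}$$
preserve the four forms in (6), respectively, and each has $V(e)>0$. In particular, every table of maximum variance is a corner.

A larger variance need not give a larger $p$-value, because $X$ may be concentrated near a coarser lattice. The next lemma isolates this effect. It is a lattice Edgeworth expansion in the manner of Esseen (1945).

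For $\Delta\ge1$ and $w\in\{r,r',s\}$, define
$$J=\{x\in\mathbb Z:|x-\mu|<\Delta\},\qquad c_\omega=-\sum_{x\in J}\omega^{-x},\qquad \Psi_w(v)=\sum_{\omega^w=1,\ \omega\ne1}c_\omega\,g_v(\omega).$$
The function $\Psi_w$ is real and bounded by a constant, and $\bigl|2\Delta-|J|\bigr|\le1$.

**Lemma 4.2.** *Suppose that $\sigma,\Delta\ge1$ and that at least a quarter of the units with nonzero weight have weight $w$. With $z=\Delta/\sigma$,*
$$\Bigl|P(v)-2\Phi(-z)-\frac{\varphi(z)}\sigma\bigl(2\Delta-|J|+\Psi_w(v)\bigr)\Bigr|\le\frac{C_1}{\sigma^2},$$
*where $C_1$ depends only on $p$.*

A bounded shift changes the Gaussian term by order $\sigma^{-2}$, but it can change the lattice term by order $\sigma^{-1}$. We overcome this by choosing the shift at random.

**Lemma 4.3.** *For every $M>0$, there is an integer $K\ge2s$, depending only on $p$ and $M$, with the following property. Suppose that $\Delta\ge1$, that the bounds on $a+j$ in (6) are at least $2s$ apart, and that $v$ is feasible but not a $K$-corner. Then for each $w\in\{r,r',s\}$ there is a random shift $e$ such that $\|e\|_\infty\le K$, the table $v+e$ is always feasible, and*
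$$\mathbb EV(e)\ge M,\qquad\mathbb E\Psi_w(v+e)\ge\Psi_w(v).$$

**Proposition 4.4.** *There is a constant $K'=K'(p,\alpha)$ such that, for all data and all $h$, if some feasible table is accepted, then some $K'$-corner is accepted.*

*Proof.* Choose $M$ so that $z\varphi(z)M\ge3C_1+1$ for all $z\in[z_\alpha/2,2z_\alpha]$. Take $K$ from Lemma 4.3.

If a table of maximum variance is accepted, we are done. Otherwise, let $v$ maximize $P$, and let $\sigma^2$ be its variance. Since $v$ is accepted, (5) gives
$$z_\alpha\sigma-C_0\le z_\alpha\bar\sigma_h-C_0<\Delta<z_\alpha\sigma+C_0.\tag{8}$$

We claim that $v$ is a $K$-corner whenever $\sigma$ exceeds a sufficiently large constant $\sigma_0$. Suppose that it is not. By (8), we have $\Delta\ge1$ and $z=\Delta/\sigma\in[z_\alpha/2,2z_\alpha]$.

We first check the remaining hypothesis of Lemma 4.3. The distance between the bounds on $a+j$ is
$$\min(n_0,\ n_1,\ h-h_{\min},\ h_{\max}-h),$$
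where $h_{\min}=N_{11}-N_{10}-n_1$ and $h_{\max}=N_{11}-N_{10}+n_0$. If an arm had fewer than $2s$ units, then
$$\Delta=\Bigl|\sum_i(Z_i^{\rm obs}-p)w_i\Bigr|\ge\min(p,q)\,\frac{\sigma^2}s-2s^2,$$
which contradicts (8) for large $\sigma$.

Next, $h_{\max}-h$ counts the treated units with $Y_i(0)=1$ and the controls with $Y_i(1)=0$. Hence $v_{01}\le h_{\max}-h$, and similarly $v_{10}\le h-h_{\min}$. If either difference were below $2s$, both $j$ and $a+j$ would be tight. So Lemma 4.3 applies.

Let $w$ be the most frequent nonzero weight in $v$, and take the corresponding shift $e$. For large $\sigma$, Lemma 4.2 applies with this $w$ to $v$ and to every $v+e$.

With $\Delta$ fixed, the derivative of $2\Phi(-\Delta/\sigma)$ with respect to $\sigma^2$ is $z\varphi(z)/\sigma^2$, and the second derivative is $O(\sigma^{-4})$. The derivative of $\varphi(\Delta/\sigma)/\sigma$ with respect to $\sigma^2$ is $O(\sigma^{-3})$. The two remainders from Lemma 4.2 sum to at most $3C_1/\sigma^2$. Therefore
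$$\mathbb EP(v+e)-P(v)\ge\frac{z\varphi(z)M-3C_1}{\sigma^2}-O_K(\sigma^{-3})>0$$
once $\sigma_0$ is large enough. This contradicts maximality and proves the claim.

Finally, if $\sigma\le\sigma_0$, then $a$ and $j$ are bounded by constants. Both forms are then tight for a sufficiently large constant $K'\ge K$. ∎

*Proof of Theorem 1.3.* Apply Lemma 4.1. If $p\ne1/2$, test all $K'$-corners for each undecided candidate. If $p=1/2$, test the at most two completions from Proposition 2.2, and accept $\tau=T^{\rm obs}$ directly if it is a candidate.

This determines $\mathcal I_\alpha$ as an interval together with boundedly many further points. It uses $O(1)$ tests, all chosen in advance. Each test needs two distribution-function values, so Lemma 3.3 gives the time bound. ∎

## A Missing Proofs

### A.1 Missing Proofs in Section 3

#### Proof of Lemma 3.2

**Tilting.** Put $X=2X_1+X_2$. For $\rho\in(0,1]$, let $\mathbb E_\rho$ refer to independent $X_1\sim\mathrm{Bin}(a,\theta_1)$ and $X_2\sim\mathrm{Bin}(b,\theta_2)$, where
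$$\theta_1=\frac{\rho^2}{1+\rho^2},\qquad\theta_2=\frac\rho{1+\rho}.$$
Then
$$P=2\Bigl(\frac{1+\rho^2}2\Bigr)^a\Bigl(\frac{1+\rho}2\Bigr)^b\rho^{-\nu}I,\qquad I=\mathbb E_\rho\bigl[\rho^{\nu-X}\mathbf 1\{X\le\nu\}\bigr].\tag{9}$$

The mean $\mu(\rho)=2a\theta_1+b\theta_2$ increases from $0$ to at least $\nu+1/2$, and its derivative is at most $2n$. Bisection therefore finds a dyadic $\rho$ with $O(\log2n)$ bits such that
$$\nu+\tfrac14\le\mu(\rho)\le\nu+\tfrac12.$$
In particular, $\rho\ge1/(8n)$.

**A lower bound on $I$.** Consider a $\mathrm{Bin}(m,\theta)$ variable with $\theta\le1/2$, and let $j=\lfloor m\theta\rfloor$. It has a mode at $j$ or $j+1$. The mass at $j+1$ divided by the mass at $j$ is
$$\frac{(m-j)\theta}{(j+1)(1-\theta)}\le2.$$
So the mass at $j$ is at least $1/(2m+2)$.

If $X_1$ and $X_2$ both equal the floors of their means, then $\nu-2\le X\le\nu$. Hence
$$I\ge(8n)^{-2}(4n)^{-2}.\tag{10}$$

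**Fourier inversion.** Let $L=\lceil C\log(2n/\epsilon)\rceil$ for a large absolute constant $C$. Set
$$V=a\theta_1(1-\theta_1)+b\theta_2(1-\theta_2),\qquad H=\lceil4\sqrt{VL}+4L\rceil,\qquad N=2H+1.$$
Bernstein's inequality gives
$$\Pr\nolimits_\rho(|X-\nu|>H)\le2\exp\Bigl(-\frac{H^2}{8V+4H/3}\Bigr)\le2e^{-L}.$$
Restrict the function $\rho^{\nu-x}\mathbf 1\{x\le\nu\}$ to $[\nu-H,\nu+H]$ and extend it with period $N$. This changes its expectation by at most $2e^{-L}$. The new expectation equals
$$\frac1N\sum_t\mathbb E_\rho\bigl[e^{it(X-\nu)}\bigr]\sum_{y=0}^H(\rho e^{it})^y,\qquad t\in\{2\pi l/N:0\le l<N\}.\tag{11}$$

**Few terms matter.** The identity $|1-\theta+\theta e^{it}|^2=1-4\theta(1-\theta)\sin^2(t/2)$ implies
$$|\mathbb E_\rho e^{itX}|\le\exp\bigl(-\tfrac12V\sin^2t\bigr).$$
If $V\le L$, then $N=O(L)$, and we keep all terms of (11). Otherwise, we keep the frequencies within $3\sqrt{L/V}$ of $\pi\mathbb Z$, rounding the index ranges outward. There are $O(N\sqrt{L/V}+1)=O(L)$ of them. Each discarded term, including its factor $1/N$, has modulus at most $e^{-L}$.

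**Precision.** Each retained term is a product of powers and a geometric sum, which we evaluate by repeated doubling. All bases have modulus at most one, and all exponents are $O(n+L)$. Rounding errors therefore grow by at most a factor $(n+L)^{O(1)}$. With $O(L)$-bit arithmetic, we obtain $I$ with total error at most $(N+3)e^{-L}$.

Since $N=O(n+L)$, inequality (10) makes this error at most $\epsilon I/10$ when $C$ is large. Repeated squaring in $O(L)$-bit floating-point arithmetic gives the prefactor in (9) with relative error at most $\epsilon/10$.

The product $\hat P$ has relative error at most $\epsilon/4$. Take $P^\pm=\hat P/(1\mp\epsilon/4)$, rounded outward. The total cost is $L^{O(1)}$ bit operations. ∎

#### Proof of Lemma 3.3

Let $C_j=\Pr(\sum_lw_lX_l\le j)$ and $f_l(z)=q+pz^{w_l}$. Then
$$G(z):=\sum_{j\ge0}C_jz^j=\frac{\prod_lf_l(z)^{v_l}}{1-z}.$$
Logarithmic differentiation gives $QG'=RG$. Here $Q=(1-z)\prod_lf_l$ has fixed degree $D$ and nonzero constant term, and $R$ is a polynomial of degree less than $D$. Comparing coefficients yields
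$$Q_0(j+1)C_{j+1}=\sum_{i=0}^{D-1}\bigl(R_i-(j-i)Q_{i+1}\bigr)C_{j-i}.$$
The initial values are $C_0=q^{v_1+v_2+v_3}$ and $C_j=0$ for $j<0$.

Thus the vector $\boldsymbol c_j=(C_j,\dots,C_{j-D+1})^\top$ satisfies $Q_0(j+1)\boldsymbol c_{j+1}=A(j)\boldsymbol c_j$, where $A$ has fixed size and entries of degree at most one. It suffices to compute $A(x-1)\cdots A(0)$ and $Q_0^x\,x!$ for $x=O(n)$.

Bostan, Gaudry and Schost (2007) show that, over a field of characteristic zero, such a product of $x$ matrices takes $O(\mathsf M(\sqrt x))$ operations. Here $\mathsf M(d)$ is the cost of multiplying polynomials of degree $d$, which is $O(d\log d)$ with the FFT. The factorial is the $1\times1$ case.

For the bit bound, clear the fixed denominators and multiply the matrices in a balanced binary tree. Each of the $O(\log n)$ levels holds $O(n\log n)$ bits. Fast integer multiplication gives the stated cost. ∎

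### A.2 Missing Proofs in Section 4

In this subsection, constants depend only on $p$ unless stated otherwise.

#### Proof of Lemma 4.2

Fourier inversion gives
$$\Pr(X\in J)=\frac1{2\pi}\sum_{\omega^w=1}\int_{-\pi/w}^{\pi/w}G_\omega(y)D_\omega(y)\,dy,$$
where
$$G_\omega(y)=\mathbb E\bigl[\omega^Xe^{iy(X-\mu)}\bigr],\qquad D_\omega(y)=\sum_{x\in J}\omega^{-x}e^{-iy(x-\mu)}.$$

Each unit of weight $w$ contributes to $G_\omega$ a factor of modulus $|q+pe^{iwy}|$. There are at least $c\sigma^2$ such units, so $|G_\omega(y)|\le e^{-c'\sigma^2y^2}$. The geometric sum $D_\omega(y)$ is bounded except when $\omega=1$ and $y$ is near zero. We may therefore restrict every integral to $|y|\le\eta$, for a small constant $\eta$, with an error exponentially small in $\sigma^2$. The Gaussian integrals below can be extended to $\mathbb R$ at the same cost.

For $|y|\le\eta$, a centered subsum of $X$ with variance $\sigma_1^2$ has characteristic function
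$$\exp\bigl(-\sigma_1^2y^2/2+i\,O(\sigma_1^2|y|^3)+O(\sigma_1^2y^4)\bigr),\tag{12}$$
where both $O$-terms are real. This follows by expanding the logarithm of each factor.

**The root $\omega=1$.** Here $D_1(y)=e^{-i\gamma y}\sin(|J|y/2)/\sin(y/2)$ with $|\gamma|\le1/2$. By (12), the real part of the integrand is
$$e^{-\sigma^2y^2/2}\,\frac{2\sin(|J|y/2)}y+O\bigl((|y|+\sigma^2|y|^3+\sigma^4|y|^5)e^{-c\sigma^2y^2}\bigr).$$
The error integrates to $O(\sigma^{-2})$. The main term contributes
$$2\Phi\Bigl(\frac{|J|}{2\sigma}\Bigr)-1=2\Phi(z)-1+\frac{\varphi(z)}\sigma(|J|-2\Delta)+O(\sigma^{-2}).$$

**A root $\omega\ne1$.** Suppose that $m$ units have a nonzero weight other than $w$. Let $F(y)$ be the factor of $G_\omega$ for one of them, and let $\sigma_F^2$ be that unit's variance. Its weight is coprime to $w$. So for small $\eta$, both $F(y)$ and $F(0)e^{-\sigma_F^2y^2/2}$ have modulus at most some $\theta<1$, and they differ by $O(|y|)$. Replacing all $m$ factors in this way changes their product by $O(m\theta^{m-1}|y|)=O(|y|)$.

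For a unit of weight $w$, the power of $\omega$ does not depend on the assignment. Applying (12) to these units gives
$$G_\omega(y)=g_v(\omega)e^{-\sigma^2y^2/2}+O\bigl((|y|+\sigma^2|y|^3)e^{-c\sigma^2y^2}\bigr).$$
Writing $J=\{x_-,\dots,x_+\}$, we also have
$$D_\omega(y)=\frac{\omega^{-x_-}e^{iy\Delta}-\omega^{-x_+-1}e^{-iy\Delta}}{1-\omega^{-1}}+O(|y|).$$
Now $\frac1{2\pi}\int_{\mathbb R}e^{-\sigma^2y^2/2\pm iy\Delta}\,dy=\varphi(z)/\sigma$. This root therefore contributes $-c_\omega g_v(\omega)\varphi(z)/\sigma+O(\sigma^{-2})$.

Summing over the roots and using $P(v)=1-\Pr(X\in J)$ proves the lemma. ∎

#### Proof of Lemma 4.3

Let $H$ be a large multiple of $s$, and put $K=10H$. In each case below, we construct a shift with
$$\|e\|_\infty\le3H,\qquad\mathbb EV(e)\ge cH-C,$$
where $c>0$ and $C$ do not depend on $H$. Choosing $H$ large then gives $\mathbb EV(e)\ge M$.

Such a shift changes each form in (6) by at most $9H$, so only a tight form can obstruct feasibility. At most one form is tight. If none is, treat $j$ as the tight form. Let $e^*$ be the direction in (7) that preserves the tight form.

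**Case 1: $w\in\{r,r'\}$.** For $w=r'$, equation (4) gives $g_v(\omega)=\lambda_\omega^m$, with $\lambda_\omega=p+q\omega^{-r}$ and $m=a+j$. For $w=r$, the same holds with $\lambda_\omega=q+p\omega^{r'}$ and $m=a+j+h$. Thus
$$\Psi_w(v)=\psi(m):=\sum_\omega c_\omega\lambda_\omega^m.$$
If $e^*=(1,-1)$, or if all $c_\omega$ vanish, take $e=He^*$. This leaves $\Psi_w$ unchanged. Otherwise, a step along $e^*$ increases $m$ by one.

We claim that there is a constant $H_0$ such that every $m\ge H_0$ has an integer $t\in[0,H_0]$ satisfying
$$\psi(m-t)+\psi(m+H)\ge2\psi(m)\qquad\text{for all integers }H\ge0.\tag{13}$$
The coefficients $c_\omega$ depend only on the endpoints of $J$ modulo $w$. So only finitely many functions $\psi$ occur, and we may treat each one separately.

Since $p\ne q$, we have $0<|\lambda_\omega|<1$. Two distinct $\lambda_\omega$ have equal modulus only if they are conjugate. Hence
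$$\psi(m)=\operatorname{Re}(\kappa\lambda^m)+o(|\lambda|^m)$$
for some $\kappa\ne0$ and $0<|\lambda|<1$, with $\kappa$ real if $\lambda$ is real. In particular, $|\psi(m)|\le C_2|\lambda|^m$ for all $m\ge0$.

If $\lambda>0$ and $\kappa<0$, then $\psi$ is eventually increasing, and $t=0$ works.

In every other case, there are constants $\gamma>0$ and $W$ such that any $W$ consecutive, sufficiently large integers include an $m'$ with $\psi(m')\ge\gamma|\lambda|^{m'}$. For real $\lambda$, two consecutive integers suffice. If $|\arg\lambda|=\vartheta\in(0,\pi)$, then the argument of $\kappa\lambda^{m'}$ visits $[-\vartheta/2,\vartheta/2]$ in every revolution.

Choose $t_0$ with $\gamma|\lambda|^{-t_0}\ge3C_2$. For large $m$, some $t\in[t_0,t_0+W)$ then satisfies
$$\psi(m-t)\ge3C_2|\lambda|^m\ge2\psi(m)-\psi(m+H).$$
This proves (13).

Now take $H\ge H_0$. The table $v-H_0e^*$ is feasible, so $m\ge H_0$. Let $e$ equal $-te^*$ or $He^*$, each with probability $1/2$. By (13), this shift has the required properties.

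**Case 2: $w=s$.** Put $\zeta=\omega^{r'}=\omega^{-r}$, which runs over the nontrivial $s$-th roots of unity. Put $\beta_\zeta=|q+p\zeta|^2\in(0,1)$. By (4), a shift multiplies $g_v(\omega)$ by $\zeta^{e_1+e_2}\beta_\zeta^{e_2}$. It suffices to arrange that
$$\mathbb E\bigl[\zeta^{e_1+e_2}\beta_\zeta^{e_2}\bigr]=1\qquad\text{for every such }\zeta.\tag{14}$$

We use the following fact.

> Let $\mathcal L\subset\mathbb C\setminus[0,\infty)$ be finite and closed under conjugation. There are $W$ and $\eta>0$ with this property: whenever $|y_\lambda|\le\eta$ and $y_{\bar\lambda}=\overline{y_\lambda}$ for all $\lambda\in\mathcal L$, some random $t\in\{0,\dots,W\}$ satisfies $\mathbb E\lambda^t=y_\lambda$ for all $\lambda\in\mathcal L$.

By Pólya (1928), a real polynomial that is positive on $[0,\infty)$ has strictly positive coefficients after multiplication by a sufficiently high power of $1+x$. Apply this to $\prod_{\lambda\in\mathcal L}(x-\lambda)$, and normalize the result to have value $1$ at $x=1$. Then add the real interpolation polynomial of degree at most $|\mathcal L|$ that equals $y_\lambda$ at each $\lambda$ and $0$ at $1$. For small $\eta$, the coefficients remain positive and sum to one. They form the law of $t$, which proves the fact.

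There are four possibilities for the tight form.

- **The form $j$ is tight.** Take $e=(H,0)$. Since $s$ divides $H$, (14) holds.

- **The form $a+2j$ is tight.** The numbers $\lambda_\zeta=\zeta/\beta_\zeta$ are distinct, lie outside $[0,\infty)$, and have modulus greater than one. For large $H$, choose $t$ with $\mathbb E\lambda_\zeta^t=\lambda_\zeta^{-H}$ for all $\zeta$. Take $e=(H+t)(2,-1)$.

- **The form $a$ is tight.** The numbers $\lambda_\zeta=\zeta\beta_\zeta$ are distinct, lie outside $[0,\infty)$, and have modulus less than one. Fix a large constant $H_1$. Choose $t,t'$ with $\mathbb E\lambda_\zeta^t=0$ and $\mathbb E\lambda_\zeta^{t'}=2\lambda_\zeta^{H_1}$ for all $\zeta$. Let $e$ equal $(0,H+t)$ or $(0,t'-H_1)$, each with probability $1/2$.

- **The form $a+j$ is tight.** Let $t\in\{0,\dots,s-1\}$ be the residue modulo $s$ of the difference of two independent $\mathrm{Bin}(H,p)$ variables. Then $\mathbb E\zeta^{\pm t}=\beta_\zeta^H$. The bounds on $a+j$ are at least $2s$ apart, so this form has room to move by $s$ in at least one direction. Take $e=(H\pm t,-H)$, with the sign of that direction.

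In each case, (14) holds and the shifted table is feasible. For large $H$, the stated bounds on $\|e\|_\infty$ and $\mathbb EV(e)$ follow because $V(e^*)>0$ and $t,t',H_1$ are bounded independently of $H$. ∎
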